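# Online variance minimization with a nearly minimax loss bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online variance minimization over the unit sphere in $\mathbb R^n$ when the total variance of the best direction is at most a given budget $L$. Matrix Hedge has regret at most $\sqrt{2L\ln n}+\ln n$ in this setting. We replace its exponential potential by a Poisson average of a truncated cubic. The resulting algorithm is deterministic, needs one eigendecomposition per trial, and has a strictly smaller loss bound for every dimension, budget and learning rate. After tuning, $\ln n$ is replaced by $\ln n-\frac12\ln\min\{L,\ln n\}+O(1)$, which is optimal up to the $O(1)$. The loss bound exceeds the exact minimax loss for $n$ ordinary experts by only $O(1+\sqrt{L/\ln n})$. We show that for $L\ge\ln n$ every algorithm must pay an excess of this order. For $L=o(\ln n)$ a two-stage version is minimax optimal up to an additive $o(1)$. No fixed learning rate gives Matrix Hedge these guarantees.

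**Keywords** Matrix Hedge · Online learning · Expert setting · Density matrix · Minimax regret · Loss budget · Trace inequality

## 1 Introduction

In the expert setting a learner repeatedly picks a probability vector, sees a loss vector in $[0,1]^n$, and pays their dot product. Online variance minimization (Warmuth and Kuzmin 2012) is the matrix form of this game. In trial $t$ the learner picks a density matrix $W^{t-1}$, i.e. a symmetric positive semidefinite matrix of trace one. It then sees a covariance matrix $0\preceq C^t\preceq I$ and pays $\operatorname{tr}(W^{t-1}C^t)$. Other eigenvalue ranges reduce to this one by shifting and scaling.

Let $L_{\rm alg}$ be the total loss of the learner and $S^t=C^1+\dots+C^t$. After $T$ trials the best unit vector has total variance $\lambda_{\min}(S^T)$. A sequence of any finite length *has budget $L$* if $\lambda_{\min}(S^T)\le L$.

The Matrix Hedge algorithm predicts with $W^t\propto\exp(-\eta S^t)$. By Theorem 3.1 of Warmuth and Kuzmin (2012), on sequences with budget $L$ it satisfies

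$$L_{\rm alg}\le\frac{\eta L+\ln n}{1-e^{-\eta}}.\tag{1.1}$$

Tuning $\eta$ gives $L_{\rm alg}\le B(L,\ln n)$, where (Freund and Schapire 1997)

$$B(L,D):=\inf_{\eta>0}\frac{\eta L+D}{1-e^{-\eta}}\le L+\sqrt{2LD}+D.$$

Warmuth and Kuzmin ask for the optimal algorithm in this budget game. Define its value as

$$V(n,L):=\inf_{\text{algorithms}}\ \sup_{\text{sequences with budget }L}L_{\rm alg}.$$

Let $V_{\rm diag}(n,L)\le V(n,L)$ be the value when all $C^t$ are diagonal, which is the expert setting. A loss bound $M$ for this game implies regret at most $M-L$ on every sequence with budget $L$, because unused budget can be spent on multiples of $I$.

We give an algorithm, *Poisson Hedge*, that improves on (1.1), and we prove matching lower bounds. Unless stated otherwise, $n\ge2$ and $L\ge1$ are integers, and

$$x:=\frac{L}{\ln n},\qquad\mu:=\min\{L,\ln n\}.$$

1. The loss bound of Poisson Hedge is strictly below (1.1) for every $\eta$. After tuning, it is at most $B(L,D)$ with $D=\ln n-\frac12\ln\mu+1.3$, so the regret is at most $\sqrt{2LD}+D$. No algorithm can lower this $D$ by more than $5$.

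2. The tuned bound is at most $V_{\rm diag}(13n,L)$. It also achieves the upper bound in
$$c\min\{x^2,\sqrt x\}\ \le\ V(n,L)-V_{\rm diag}(n,L)\ \le\ 3+11\sqrt x,\tag{1.2}$$
where $c>0$ is an absolute constant. Thus having to learn the eigenvectors costs $\Theta(\sqrt{L/\ln n})$, uniformly over all $L\ge\ln n$.

3. As $x\to0$, a two-stage version has loss at most $V_{\rm diag}(n,L)+o(1)$. Hence the difference of the two values tends to zero if and only if $L/\ln n\to0$.

4. For large $\mu$, Matrix Hedge with any fixed learning rate exceeds $V(n,L)$ by $\Omega((1+\sqrt x)\ln\mu)$ on some sequence. So the improvement cannot be obtained from a better analysis of that algorithm.

The leading term $\sqrt{2L\ln n}$ cannot be improved when $n$ and $x$ are large. What we remove is the next term, which is what separates Matrix Hedge from the minimax value.

### 1.1 Exponential versus cubic potentials

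Let $N_\tau$ be a Poisson variable with mean $\tau$. The right side of (1.1) is the solution $M$ of

$$n\,\mathbb E\,e^{\eta(L-N_M)}=1.$$

We will see that the value of the game is instead close to the solution of $n\Pr(N_M\le L)=1$. In this sense (1.1) is a Chernoff bound, and it overestimates the Poisson tail by a factor of order $\sqrt\mu$.

The truncated cubic $(1+z/3)_+^3$ lies between the indicator of $z\ge0$ and $e^z$, and it overestimates the tail by only a constant factor. Two things are needed to turn it into an algorithm. The first is a trace inequality to take the place of Golden–Thompson. The second is a way to normalize the weights, since the potential no longer factors. We normalize by solving for the Poisson mean in every trial.

### 1.2 Relation to previous work

Matrix Hedge builds on Tsuda et al. (2005) and was found independently by Arora and Kale (2007). Its regret is known to be optimal up to constant factors, also for online PCA (Nie et al. 2013). Much later work lowers the computational cost and accepts a larger regret bound (Allen-Zhu and Li 2017; Carmon et al. 2019; Buzaglo et al. 2026). Gong et al. (2025) obtain horizon-dependent bounds that adapt to the entropy of the comparator. To our knowledge, (1.1) has remained the best bound for the matrix budget game in general dimension.

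For binary loss vectors the budget game was solved by Abernethy et al. (2008b), whose optimal weights are survival probabilities under random play. Section 2 restates their solution in continuous time and checks it for fractional losses. Weights derived from tail probabilities go back at least to Binomial Weighting (Cesa-Bianchi et al. 1996).

Warmuth (2007) conjectured that the diagonal case is the hardest one. Koolen et al. (2011) proved results of this kind for the logarithmic loss. Inequality (1.2) measures how far the conjecture is from being true in the budget game.

Several of our tools have earlier sources:

- Truncated powers as a replacement for exponentials in scalar tail bounds, and the constant $2e^3/9$, come from Eaton (1974) and Pinelis (1994, 1998). See also Bentkus (2004).
- The form of the trace inequality in Lemma 3.1 is due to Gong et al. (2025). They prove it when the function or its second derivative is the Laplace transform of a nonnegative function. Truncated cubics are not of this kind, so we give a different proof.
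- The minimization defining our potential resembles the formula of Rockafellar and Uryasev (2000) for conditional value at risk.
- Lemma 4.1 adapts the orthogonal adversary of Abernethy et al. (2008a).

### 1.3 Outline of the paper

Section 2 treats the expert setting, which is our benchmark. Section 3 introduces Poisson Hedge and proves its loss bounds. Section 4 gives lower bounds for all algorithms and for Matrix Hedge, and Sect. 5 lists open problems. Appendix A proves two lemmas on the gamma distribution. Appendix B analyzes the two-stage algorithm.

## 2 The budget game in the expert setting

### 2.1 Definitions

Let $\Gamma_k$ be the $k$th arrival time of a Poisson process of rate one, with $\Gamma_k=0$ for $k\le0$. For $k\ge1$ its density, tail and distribution function are

$$p_k(\tau)=\Pr(N_\tau=k-1),\qquad\bar F_k(\tau)=\Pr(N_\tau\le k-1),\qquad F_k=1-\bar F_k.$$

Put $\Lambda_k=-\ln\bar F_k$, let $q_k$ be its inverse, and let $h_k=\Lambda_k'=p_k/\bar F_k$ be the hazard rate. *We omit the subscript when $k=L+1$.*

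Since $p_k$ is log-concave, so are $F_k$ and $\bar F_k$, and $h_k$ is nondecreasing. Moreover

$$\frac1{h_k(\tau)}=\int_0^\infty\Big(1+\frac y\tau\Big)^{k-1}e^{-y}\,dy,\qquad\text{hence}\qquad1-\frac{k-1}\tau\le h_k(\tau)\le1.\tag{2.1}$$

The sequence $j\mapsto\Pr(N_\tau\le j)$ is also log-concave. The ratio of its values at $k-2$ and $k-1$ is $1-h_k(\tau)$. So for $k\ge2$,

$$\Pr(N_\tau\le s)\le\bar F_k(\tau)\,(1-h_k(\tau))^{k-1-s}\tag{2.2}$$

for all integers $s$, and by monotonicity for all real $s$.

For $M\ge L$ let

$$\psi(M):=\max_{\eta\ge0}\big((1-e^{-\eta})M-\eta L\big)=M-L-L\ln(M/L).$$

This function is increasing and 1-Lipschitz, and $B(L,\cdot)$ is its inverse. The next two lemmas are proved in Appendix A.

**Lemma 2.1** *Let $k\ge1$, $\ell\ge\ln2$, $\tau=q_k(\ell)$ and $\sigma=\sqrt{k/\ell}$. Then*

$$\tau\le k+\sqrt{2k\ell}+\ell\qquad\text{and}\qquad\sigma/5\le1/h_k(\tau)\le1.3+5\sigma.$$

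**Lemma 2.2**

(a) *If $D\ge\frac12\ln n$, then $\Lambda(B(L,D))\ge D+\frac12\ln\mu+0.22$.*

(b) *We have $q(\ln n)\ge L$ and $\psi(q(\ln n))\ge\ln n-\frac12\ln\mu-2.7$.*

### 2.2 Value of the game

Take $n$ independent Poisson processes of rate one, with arrival times $\Gamma^i_k$. By *random play* we mean the adversary that presents $e_ie_i^\top$ at each arrival of process $i$. Coordinate $i$ exceeds the budget at time $G_i=\Gamma^i_{L+1}$. Let $G=\max_iG_i$.

Against any algorithm, an arrival of process $i$ costs the diagonal entry $W_{ii}$ of the current prediction. These entries sum to one, so the accumulated loss minus the elapsed time is a martingale. Optional stopping and monotone convergence give, for every stopping time $\zeta\le G$,

$$\mathbb E[\text{loss up to and including time }\zeta]=\mathbb E\zeta.\tag{2.3}$$

**Theorem 2.1** (after Abernethy et al. 2008b) $\ V_{\rm diag}(n,L)=\mathbb EG-1\ge q(\ln n)-1$.

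*Proof* Use random play up to time $G$ and delete the last trial. The remaining sequence has budget $L$, and by (2.3) its expected loss is at least $\mathbb EG-1$.

For the upper bound, define for $k\in\mathbb Z^n$

$$v(k)=\mathbb E\max_i\Gamma^i_{k_i},\qquad w_i(k)=v(k)-v(k-e_i).$$

If $Y$ is a standard exponential variable, then $\mathbb E\max\{a+Y,b\}-\max\{a,b\}=\Pr(a+Y>b)$. Therefore

$$w_i(k)=\Pr\Big(\Gamma^i_{k_i}>\max_{j\ne i}\Gamma^j_{k_j}\Big).$$

So $w_i$ is nondecreasing in $k_i$ and nonincreasing in the other coordinates, and $\sum_iw_i(k)=1$ if some $k_i\ge1$. Lowering one coordinate at a time gives $v(k)-v(k-z)\ge\sum_iz_iw_i(k)$ for $z\in\{0,1\}^n$.

Extend $v$ to $\mathbb R^n$ by $\bar v(b)=\mathbb E\,v(\lfloor b+U\rfloor)$, with $U$ uniform on $[0,1)^n$. Put $\bar w_i(b)=\bar v(b)-\bar v(b-e_i)$. For a loss vector $l\in[0,1]^n$,

$$\bar v(b)-\bar v(b-l)\ge\sum_i\big(\bar v(b)-\bar v(b-l_ie_i)\big)\ge\sum_il_i\bar w_i(b).$$

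The first step averages the inequality for $v$ over $U$. The second holds because along each coordinate $\bar v$ interpolates a convex sequence linearly.

Let $b_i$ be $L+1$ minus the current loss of expert $i$. Within the budget some $b_i\ge1$, so $\bar w(b)$ is a probability vector and $\bar v(b)\ge1$. Predicting with $\bar w(b)$ and telescoping gives total loss at most $\mathbb EG-1$.

Finally, $F(G)^n$ is uniform on $[0,1]$, so log-concavity gives $\ln F(\mathbb EG)\ge\mathbb E\ln F(G)=-1/n$. Hence $\bar F(\mathbb EG)\le1/n$, that is, $\mathbb EG\ge q(\ln n)$. □

Trivially $V_{\rm diag}(n,L)\ge L$ as well. Since $\psi$ is increasing and 1-Lipschitz, Lemma 2.2(b) yields

$$\psi(V(n,L))\ge\psi(V_{\rm diag}(n,L))\ge\ln n-\tfrac12\ln\mu-3.7.\tag{2.4}$$

So no algorithm has a loss bound $B(L,D)$ with $D$ below the right side of (2.4).

## 3 The budget game over the unit sphere

### 3.1 Definitions

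A scalar function acts on a symmetric matrix through its eigenvalues, which we order as $\lambda_1\le\dots\le\lambda_n$. A *cubic profile* is a finite sum

$$g(s)=\sum_ja_j(y_j-s)_+^3,\qquad a_j>0.$$

For $\tau\ge0$ put

$$g_\tau(s)=\mathbb E\,g(s+N_\tau),\qquad d_\tau(s)=g_\tau(s)-g_\tau(s+1).$$

On bounded intervals $g_\tau$ is again a finite sum of truncated cubics. So it is twice continuously differentiable, and both $g_\tau$ and $g_\tau''$ are nonnegative, nonincreasing and convex.

It follows that $d_\tau(s)=\mathbb E\,d_0(s+N_\tau)$ is nonnegative and nonincreasing in both $s$ and $\tau$. It tends to zero as $\tau\to\infty$. Differentiating the Poisson probabilities gives

$$\partial_\tau g_\tau(s)=-d_\tau(s).\tag{3.1}$$

### 3.2 Algorithm and motivation

Under random play, a further loss of $\tau$ for the learner comes with a further loss of $N_\tau$ for each expert. This suggests the potential

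$$\Phi(S)=\min_{\tau\ge0}\big(\tau+\operatorname{tr}g_\tau(S)\big).\tag{3.2}$$

By (3.1) the objective has derivative $1-\operatorname{tr}d_\tau(S)$, so it is convex in $\tau$. There are two cases:

- If $\operatorname{tr}d_0(S)\le1$, the minimum is at $\tau=0$ and $\Phi(S)=\operatorname{tr}g(S)$.
- If $\operatorname{tr}d_0(S)\ge1$, the equation $\operatorname{tr}d_\tau(S)=1$ has a solution, and every solution is a minimizer.

*Poisson Hedge* operates in the second case and predicts with

$$W^t=d_\tau(S^t),\qquad\text{where }\tau\ge0\text{ solves }\operatorname{tr}d_\tau(S^t)=1.\tag{3.3}$$

The optimality condition of (3.2) is thus exactly what makes $W^t$ a density matrix. A trial requires one eigendecomposition and the solution of one monotone scalar equation.

### 3.3 Proof of relative loss bounds

We begin with the substitute for the Golden–Thompson inequality.

**Lemma 3.1** *Let $f\in C^2(\mathbb R)$ be such that $f$ and $f''$ are convex. For symmetric $S$ and $0\preceq C\preceq I$,*

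$$\operatorname{tr}f(S+C)\le\operatorname{tr}f(S)+\operatorname{tr}\big(C\,(f(S+I)-f(S))\big).$$

*Proof* Mollification preserves the hypotheses, so we may assume that $f$ is smooth. The left side is convex in $C$ and the right side is affine. It therefore suffices to treat the extreme points of $\{0\preceq C\preceq I\}$, which are the orthogonal projections $P$.

Let $\phi=f'$, and let $\phi[a,b]$ be its divided difference, i.e. the average of $\phi'$ between $a$ and $b$. Take any symmetric $A$ with eigenvalues $\alpha_i$, and write $P$ in an eigenbasis of $A$. The formula for the derivative of a matrix function (Bhatia 1997, Sect. V.3) and the identity $P_{ii}=\sum_jP_{ij}^2$ give

$$\begin{aligned}\frac d{dz}\operatorname{tr}\big(P\,\phi(A+z(I-P))\big)\Big|_{z=0}&=\sum_{i,j}\phi[\alpha_i,\alpha_j]\,P_{ij}(\delta_{ij}-P_{ij})\\&=\sum_{i,j}P_{ij}^2\Big(\frac{\phi'(\alpha_i)+\phi'(\alpha_j)}2-\phi[\alpha_i,\alpha_j]\Big).\end{aligned}$$

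Every term in the last sum is nonnegative, because $\phi'=f''$ is convex. Since $A$ was arbitrary, adding a nonnegative multiple of $I-P$ to $A$ never decreases $\operatorname{tr}(P\phi(A))$. In particular, for $z\ge0$,

$$\frac d{dz}\operatorname{tr}f(S+zP)=\operatorname{tr}\big(P\phi(S+zP)\big)\le\operatorname{tr}\big(P\phi(S+zI)\big)=\frac d{dz}\operatorname{tr}\big(Pf(S+zI)\big).$$

Integrating over $z\in[0,1]$ finishes the proof. □

**Lemma 3.2** *Suppose $\operatorname{tr}d_0(S)\ge1$, and let $W$ be the prediction (3.3) at $S$. Then for all $0\preceq C\preceq I$,*

$$\operatorname{tr}(WC)\le\Phi(S)-\Phi(S+C).$$

*Proof* Let $\tau$ be the minimizer used at $S$. By Lemma 3.1 with $f=g_\tau$,

$$\Phi(S+C)\le\tau+\operatorname{tr}g_\tau(S+C)\le\tau+\operatorname{tr}g_\tau(S)-\operatorname{tr}(C\,d_\tau(S))=\Phi(S)-\operatorname{tr}(WC).\qquad\square$$

We can now prove the improved form of (1.1).

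**Theorem 3.1** *Let $n\ge2$, and let $L\ge0$ and $\eta>0$ be real. Let $M(\eta)$ be the solution $M$ of*

$$n\,\mathbb E\Big(1+\frac{\eta(L-N_M)}3\Big)_+^3=1.\tag{3.4}$$

*Run Poisson Hedge with $g(s)=a(1+\eta(L-s)/3)_+^3$, where $a$ is chosen so that $d_0(L)=1$. Then on every sequence with budget $L$,*

$$L_{\rm alg}\le M(\eta)<\frac{\eta L+\ln n}{1-e^{-\eta}}.$$

*Proof* The left side of (3.4) exceeds one at $M=0$ and decreases strictly to zero, so $M(\eta)$ is well defined.

For all $t$ we have $\lambda_1(S^t)\le L$, and hence $\operatorname{tr}d_0(S^t)\ge d_0(L)=1$. So the algorithm is always defined, and Lemma 3.2 gives $L_{\rm alg}\le\Phi(0)-\Phi(S^T)$. Choosing $\tau=M(\eta)$ in (3.2) shows that $\Phi(0)\le M(\eta)+a$. On the other hand,

$$\Phi(S^T)\ge\min_{\tau\ge0}\big(\tau+g_\tau(L)\big)=g(L)=a,$$

because this objective is convex with derivative $1-d_0(L)=0$ at zero. This proves the first inequality.

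For the second, $(1+z/3)_+^3<e^z$ for all $z\ne0$. So for $M>0$ the left side of (3.4) is strictly less than $n\exp(\eta L-(1-e^{-\eta})M)$. This expression equals one when $M$ is the right side of (1.1). □

The proof also covers spread-out comparators. Suppose a density matrix $U\preceq I/k$, with $1\le k<n$, satisfies $\operatorname{tr}(US^T)\le L$. Then $\operatorname{tr}f(S^t)\ge k\operatorname{tr}(Uf(S^t))\ge kf(L)$ for every nonnegative, nonincreasing, convex $f$, including $d_0$ and $g_\tau$. With the profile $g/k$, the theorem therefore holds with $n/k$ in place of $n$.

It remains to tune the learning rate.

**Theorem 3.2** *For all integers $n\ge2$ and $L\ge1$ there is an explicit $\eta$ for which the loss bound $M=M(\eta)$ of Poisson Hedge satisfies all of the following:*

(a) $M<B(L,\ln n)$;

(b) $M\le B(L,D)\le L+\sqrt{2LD}+D$, *where* $D=\ln n-\frac12\ln\mu+1.3$;

(c) $M\le V_{\rm diag}(n,L)+3+11\sqrt{L/\ln n}$;

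(d) $M\le V_{\rm diag}(13n,L)$.

*Proof* We give one learning rate for (a) and one for (b)–(d). Whichever has the smaller $M(\eta)$ satisfies all four claims. For (a), apply Theorem 3.1 with $\eta=\ln(B(L,\ln n)/L)$, which minimizes (1.1).

For the rest, let $c_*=2e^3/9$, so that $\ln c_*<1.5$. Put

$$Q=q(\ln(c_*n)),\qquad e^{-\eta}=1-h(Q).\tag{3.5}$$

By (2.2), $\Pr(N_Q\le s)\le e^{\eta(s-L)}/(c_*n)$ for all real $s$. Hence

$$\begin{aligned}\mathbb E\Big(1+\frac{\eta(L-N_Q)}3\Big)_+^3&=\int_{\mathbb R}\eta\Big(1+\frac{\eta(L-s)}3\Big)_+^2\Pr(N_Q\le s)\,ds\\&\le\frac1{c_*n}\int_{-3}^\infty\Big(1+\frac z3\Big)^2e^{-z}\,dz=\frac1n.\end{aligned}$$

Thus $M(\eta)\le Q$, and it suffices to bound $Q$.

(b) Since $\mu\le n$, we have $D\ge\frac12\ln n$. Lemma 2.2(a) gives $\Lambda(B(L,D))\ge\ln n+1.52>\Lambda(Q)$.

(c) Use the monotonicity of $h$, then Theorem 2.1 and Lemma 2.1 with $L+1\le2L$:

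$$Q\le q(\ln n)+\frac{1.5}{h(q(\ln n))}\le V_{\rm diag}(n,L)+1+1.5\big(1.3+5\sqrt{2x}\big).$$

(d) Since $h\le1$, we have $q'\ge1$. Also $\ln13-1>1.5$. Theorem 2.1 now gives

$$V_{\rm diag}(13n,L)\ge q(\ln(13n))-1\ge q(\ln(13n)-1)\ge Q.\qquad\square$$

### 3.4 Bounds for small budgets

When $L$ is small compared to $\ln n$, the additive constant in Theorem 3.2(c) can be removed too. We run Poisson Hedge until only a bounded number of directions remain plausible, each with almost no budget left. From then on we predict uniformly on a subspace spanned by the lowest eigenvectors.

**Theorem 3.3** *For every $\varepsilon>0$ there is an $x_0>0$ such that, whenever $L\le x_0\ln n$, the two-stage algorithm of Appendix B has*

$$L_{\rm alg}\le V_{\rm diag}(n,L)+\varepsilon\le V(n,L)+\varepsilon$$

*on every sequence of covariance matrices with budget $L$.*

The proof is given in Appendix B.

## 4 Lower bounds for the matrix setting

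### 4.1 Bounds for all algorithms

We now show that the term $\sqrt{L/\ln n}$ in Theorem 3.2(c) is necessary. The adversary starts with random play. If two coordinates lead at a fixed time and are nearly tied, it switches to noncommuting matrices that act on their plane.

For an integer $b\ge0$, let $J(b)$ be the largest integer $J$ with $J-\sqrt J\le2b$. Then $J(1)=4$. In general $J(b)+1>2b+\sqrt{2b}$, so

$$J(b)/2\ge b+\sqrt{b/2}-1/2.\tag{4.1}$$

The number of *lives* of a coordinate is $L+1$ minus its current number of arrivals.

**Lemma 4.1** *Let $m\ge1$. Let $\mathcal E$ be an event determined by random play up to a fixed time $\tau$, on which two coordinates have at least $m$ lives at time $\tau$. Then*

$$V(n,L)-V_{\rm diag}(n,L)\ge\Pr(\mathcal E)\Big(\tau+\frac{J(m-1)}2+1-\mathbb E[G\mid\mathcal E]\Big).$$

*Proof* Outside $\mathcal E$, use random play up to time $G$ and delete the last trial. On $\mathcal E$, stop random play at time $\tau$. For $z\in\mathbb R^2$ let $R(z)$ equal

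$$\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix}$$

on the plane of the two coordinates, and zero on its complement. Its eigenvalues on the plane are $\pm\|z\|$.

Present $J=J(m-1)$ further matrices $\frac12(I+R(z^j))$. Here $z^j$ is a unit vector orthogonal to $z^1+\dots+z^{j-1}$, with a fresh random sign. Each of these trials has expected loss $\frac12$ for any algorithm.

Since $\|\sum_jz^j\|=\sqrt J$, some unit vector in the plane has variance $(J-\sqrt J)/2\le m-1$ over these trials. Its earlier variance was at most $L+1-m$, so the whole sequence has budget $L$.

Apply (2.3) to the stopping time that equals $\tau$ on $\mathcal E$ and $G$ otherwise. The expected loss is then at least

$$\Pr(\mathcal E)(\tau+J/2)+\mathbb E[(G-1)\mathbf 1_{\mathcal E^c}].$$

Subtracting $V_{\rm diag}(n,L)=\mathbb EG-1$ proves the lemma. □

**Theorem 4.1** *There is an absolute constant $c>0$ such that for all integers $n\ge2$ and $L\ge1$,*

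$$V(n,L)-V_{\rm diag}(n,L)\ge c\min\{x^2,\sqrt x\}.$$

*Proof* We make no attempt to optimize constants. Both cases use

$$\binom n2n^{-2}\Big(1-\frac1n\Big)^{n-2}\ge\frac1{2e}.\tag{4.2}$$

*Case $x\le10^{10}$.* Let $\tau=q(\ln n)$ and $m=2$. Let $\mathcal E$ be the event that at time $\tau$ two coordinates have exactly two lives and all others have exceeded the budget. We have $\Pr(N_\tau=L-1)=Lh(\tau)/(\tau n)$, so (4.2) gives

$$\Pr(\mathcal E)\ge\frac1{2e}\Big(\frac{Lh(\tau)}\tau\Big)^2.$$

By Lemma 2.1, $1/h(\tau)$ and $\tau/\ln n$ are bounded by absolute constants in this case. Hence $\Pr(\mathcal E)=\Omega(x^2)$. The larger of two independent copies of $\Gamma_2$ has mean $11/4$, so the bracket in Lemma 4.1 equals $2+1-11/4=1/4$.

*Case $x>10^{10}$.* Put

$$j=\lfloor\sqrt x/10^5\rfloor,\qquad m=10^4j^2,\qquad k=L+2-m,\qquad\tau=q_k(\ln n),\qquad\theta=h_k(\tau).$$

Then $L/2\le k\le L$, and Lemma 2.1 gives

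$$\frac1{7\sqrt x}\le\theta\le\frac8{\sqrt x},\qquad\text{so that}\qquad\theta\sqrt m\le0.008.$$

A coordinate has at least $m$ lives at time $\tau$ exactly when it has at most $k-1$ arrivals. This has probability $1/n$. By (2.2), it has at least $m+j$ lives with probability at most $(1-\theta)^j/n$.

Let $\mathcal E$ be the event that two coordinates have between $m$ and $m+j-1$ lives and all others have fewer than $m$. By (4.2),

$$\Pr(\mathcal E)\ge\frac{(1-e^{-\theta j})^2}{2e}.$$

This is bounded below by an absolute constant, since $\theta j\ge1/(14\cdot10^5)$.

Now condition on $\mathcal E$ and on the identity of the two coordinates, say 1 and 2. The $n$ processes remain independent, and

$$G\le\max\{G_1,G_2\}+\sum_{i\ge3}(G_i-G_1)_+.\tag{4.3}$$

The larger of two independent copies of $\Gamma_b$ has mean $b+b\binom{2b}b4^{-b}\le b+\sqrt{b/\pi}$. To see this, write the copies as $Z\beta$ and $Z(1-\beta)$, where their sum $Z$ is independent of $\beta\sim\mathrm{Beta}(b,b)$, and use $\mathbb E|2\beta-1|=\binom{2b}b4^{-b}$. Taking $b=m+j$, the first term of (4.3) has conditional mean at most $\tau+m+58j$.

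For the other terms, $G_1$ stochastically dominates $\tau+\Gamma'_m$, where $\Gamma'_m$ is an independent copy of $\Gamma_m$. For $i\ge3$ the conditioning says only that $\Gamma^i_k\le\tau$. So $G_i$ is distributed as $\tau-Y+\Gamma_{m-1}$ with independent summands, where $Y\ge0$ has density

$$\frac{p_k(\tau-y)}{1-1/n}\le\frac{p_k(\tau)\,e^{(1-(k-1)/\tau)y}}{1-1/n}\le\frac{\theta e^{\theta y}}{n-1}.$$

The last step uses (2.1) and $p_k(\tau)=\theta/n$.

Let $\nu=1/\sqrt m$, so that $\nu\ge2\theta$. We have $z_+\le e^{\nu z-1}/\nu$ and $\mathbb E\,e^{\nu(\Gamma_{m-1}-\Gamma'_m)}\le(1-\nu^2)^{-m}\le3$. The sum in (4.3) therefore has conditional mean at most

$$\frac{n-2}{n-1}\cdot\frac3{e\nu}\cdot\frac\theta{\nu-\theta}\le3\theta m\le3j.$$

Altogether $\mathbb E[G\mid\mathcal E]\le\tau+m+61j$. By (4.1),

$$J(m-1)/2+1\ge m-\tfrac12+\sqrt{(m-1)/2}\ge m+70j.$$

So the bracket in Lemma 4.1 is at least $9j=\Omega(\sqrt x)$. □

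Theorems 3.2(c) and 4.1 together prove (1.2).

### 4.2 Bounds for Matrix Hedge

**Theorem 4.2** *Let $\mu\ge e^3$, and let $Q\ge V(n,L)$ be the loss bound (3.5) of Poisson Hedge. For every $\eta>0$ there is a diagonal sequence with budget $L$ on which Matrix Hedge has loss at least*

$$Q+\tfrac1{18}(1+\sqrt x)(\ln\mu-3)-1.$$

*Proof* Let $\theta=1-e^{-\eta}$ and $\theta'=(1-1/n)\theta$, and define $\eta'$ by $\theta'=1-e^{-\eta'}$. Starting from equal weights, give a unit loss to coordinates $1,\dots,n$ in turn. This sweep restores equal weights and costs

$$\frac1n\sum_{j=0}^{n-1}\frac1{1-\theta j/n}\ge\frac1{\theta'}\int_0^{\theta'}\frac{dy}{1-y}=\frac{\eta'}{\theta'}.$$

The inequality holds because the average of a convex function over an equally spaced grid that includes both endpoints is at least its integral mean.

Make $L$ sweeps and rescale all weights to one. Then cycle unit losses through coordinates $2,\dots,n$. The total weight falls from $n$ towards $1$ in steps of at most $\theta$. A step from $Z$ to $Z'$ costs

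$$\frac{Z-Z'}{\theta Z}\ge\frac1\theta\int_{Z'}^Z\frac{dy}{y+\theta}.$$

Since $\frac1\theta\ln\frac{n+\theta}{1+\theta}>\frac{\ln n}\theta-1$, finitely many such steps cost at least $\frac{\ln n}\theta-1$. With $D'=(1-1/n)\ln n$, the total loss is at least

$$\frac{\eta'L+D'}{\theta'}-1\ge B(L,D')-1.$$

Here $\ln n\ge e^3$, so $D'\ge\ln n-0.22$. Lemma 2.2(a) gives $B(L,D')\ge q(\ell)$ for $\ell=\ln n+\frac12\ln\mu\le2\ln n$. By (2.1) and Lemma 2.1,

$$\frac1{h(q(\ell))}\ge\max\Big\{1,\frac{\sqrt{x/2}}5\Big\}\ge\frac{1+\sqrt x}9.$$

Finally, since $h$ is nondecreasing, $q(\ell)-Q\ge(\frac12\ln\mu-1.5)/h(q(\ell))$. □

## 5 Conclusions

We replaced the exponential potential of Matrix Hedge by a Poisson average of a truncated cubic. This lowers the loss bound for every learning rate. Together with the lower bound (2.4), it identifies the value of the matrix budget game as

$$V(n,L)=B\big(L,\ \ln n-\tfrac12\ln\min\{L,\ln n\}+O(1)\big).$$

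The extra cost of the matrix game over the expert game vanishes for $L=o(\ln n)$ and is $\Theta(\sqrt{L/\ln n})$ for $L\ge\ln n$.

We have not found an exactly minimax algorithm for general $n$ and $L$, and the constants in (1.2) are far apart. It would be interesting to know whether $(V-V_{\rm diag})/\sqrt x$ converges as $n$ and $x$ grow, and at what rate the difference vanishes as $x\to0$. Like the tuned Matrix Hedge algorithm, Poisson Hedge is given the budget in advance. The price of not knowing it, at this level of precision, is also left open.

## Appendix A: Proof of the estimates for the gamma distribution

We use the standard tail bounds (Boucheron et al. 2013, Sect. 2.4)

$$\Pr(\Gamma_k\ge k+\sqrt{2ks}+s)\le e^{-s},\qquad\Pr(\Gamma_k\le k-\sqrt{2ks})\le e^{-s}.$$

*Proof of Lemma 2.1* The first tail bound gives $\tau\le\tau_1:=k+\sqrt{2k\ell}+\ell$. For $\tau_0=k-2\sqrt k$, the second gives $\Lambda_k(\tau_0)\le-\ln(1-e^{-2})\le0.22\,\ell$. The function $\Lambda_k$, extended by zero to negative arguments, is convex. Hence

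$$\frac1{h_k(\tau)}\le\frac{\tau-\tau_0}{\ell-\Lambda_k(\tau_0)}\le\frac{\ell+\sqrt{2k\ell}+2\sqrt k}{0.78\,\ell}\le1.3+5\sigma.$$

For the lower bound we may assume $\sigma\ge1$, because $h_k\le1$. For $0\le y\le\sigma$, use $\ln(1+z)\ge z-z^2/2$, $\tau_1\ge k$ and $k=\sigma^2\ell$ to get

$$y-(k-1)\ln\Big(1+\frac y{\tau_1}\Big)\le y\Big(\frac{\tau_1-k+1}k+\frac y{2k}\Big)\le\frac y\sigma\Big(\sqrt2+1+\frac3{2\ell}\Big)\le\frac{4.6\,y}\sigma.$$

By (2.1),

$$\frac1{h_k(\tau)}\ge\frac1{h_k(\tau_1)}\ge\frac{\sigma(1-e^{-4.6})}{4.6}\ge\frac\sigma5.\qquad\square$$

*Proof of Lemma 2.2* By Stirling's formula, $L!=\kappa\sqrt L\,(L/e)^L$ with $\sqrt{2\pi}\le\kappa\le e$. Since $\bar F=p/h$, for $M\ge L$ we have

$$\Lambda(M)=\psi(M)+\ln\big(\kappa\sqrt L\,h(M)\big).\tag{A.1}$$

(a) Let $M=B(L,D)$. From $D=\psi(M)\le(M-L)^2/(2L)$ we get $M-L\ge\sqrt{L\ln n}$. By (2.1),

$$\sqrt L\,h(M)\ge\sqrt L\,\Big(1-\frac LM\Big)\ge\frac{\sqrt L}{1+\sqrt x}\ge\frac{\sqrt\mu}2.$$

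Now use (A.1) and $\ln(\sqrt{2\pi}/2)>0.22$.

(b) For $0\le y\le L$ we have $p(L+y)\ge p(L-y)$. So the median $q(\ln2)$ is at least $L$, and hence so is $M=q(\ln n)$. By (2.1) and Lemma 2.1,

$$\sqrt L\,h(M)\le\min\{\sqrt L,\ 5\sqrt{\ln n}\}\le5\sqrt\mu.$$

Now use (A.1) and $\ln(5e)<2.7$. □

## Appendix B: Proof of the bound for small budgets

Let $H_j$ be the $j$th harmonic number and $\gamma$ Euler's constant. Fix an integer $K\ge2$ and put

$$\omega=K^{-2},\qquad\xi_j=\frac{\omega^{K-j}}K\quad(1\le j\le K),\qquad\delta=\xi_1,\qquad a=\frac1{K(1-1/K)^3}.$$

We let $x\to0$ with $K$ fixed. Since $\ln n\ge1/x$, we may assume $n\ge K$ and $an>1$.

*First stage.* Run Poisson Hedge with the profile

$$g(s)=a(L+1-s)_+^3+\delta^{-3}(L-s)_+^3$$

as long as $\operatorname{tr}d_0(S^t)\ge1$. In such a state $\Phi(S^t)\ge1$, because $\operatorname{tr}g_\tau(S^t)\ge\operatorname{tr}d_\tau(S^t)=1$ at the minimizer. So if the sequence ends in such a state, Lemma 3.2 bounds the loss by $\Phi(0)-1$.

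Otherwise let $S$ be the first state with $\operatorname{tr}d_0(S)<1$, and let $\rho_0\ge1$ be its number of eigenvalues that are at most $L+1/K$. Since $d_0(L-\delta)\ge1$, we have $\lambda_1(S)>L-\delta$. Since $d_0(L+1/K)=1/K$, we have $\rho_0<K$ and $\Phi(S)=\operatorname{tr}g(S)\ge\rho_0/K$. So the first stage costs at most $\Phi(0)-\rho_0/K$.

*Second stage.* Write $X=S^t-(L-\delta)I\succeq0$ and

$$\rho=\max\{j\le K:\lambda_j(X)\le\xi_j\}.$$

The budget ensures $\lambda_1(X)\le\xi_1$, so $\rho$ is defined. It is at most $\rho_0$ and never increases. The algorithm predicts with $\Pi/\rho$, where $\Pi$ projects onto the eigenvectors of the $\rho$ lowest eigenvalues of $X$.

Put $\xi=\xi_{\rho+1}$ and $\Pi^\perp=I-\Pi$, so that $\lambda_\rho(X)\le\omega\xi$ and $\lambda_{\rho+1}(X)>\xi$. For the next covariance matrix $C$,

$$\Pi C\Pi\preceq2C+2\Pi^\perp C\Pi^\perp\preceq2C+2\Pi^\perp.$$

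Therefore

$$X+C\succeq X+\frac\xi2C\succeq\Pi\Big(X+\frac\xi4C\Big)\Pi+\frac\xi2\Pi^\perp.$$

The first block has norm at most $\omega\xi+\xi/4\le\xi/2$. Denoting compression to the range of $\Pi$ by a subscript, Weyl's monotonicity principle gives

$$\lambda_j(X+C)\ge\lambda_j\Big(X_\Pi+\frac\xi4C_\Pi\Big)\qquad(j\le\rho).\tag{B.1}$$

Consider first the trials that leave a given value of $\rho$ unchanged. By (B.1), each raises $\sum_{j\le\rho}\lambda_j(X)$ by at least $\rho\xi/4$ times the loss of that trial. This sum stays in $[0,\rho\omega\xi]$, so these trials cost at most $4\omega$ in total.

Now consider a trial that lowers $\rho$ to $\rho'$. By (B.1), $\frac\xi4\lambda_{\rho'}(C_\Pi)\le\xi_{\rho'}\le\omega\xi$. So $\rho'$ eigenvalues of $C_\Pi$ are at most $4\omega$, and the others are at most one. The trial costs at most

$$4\omega+\frac{\rho-\rho'}\rho\le4\omega+H_\rho-H_{\rho'}.$$

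The second stage thus costs at most $H_{\rho_0}-1+8K\omega$. Since $H_{\rho_0}-\rho_0/K\le H_K-1$, in all cases

$$L_{\rm alg}\le\Phi(0)+H_K-2+8/K.\tag{B.2}$$

*Proof of Theorem 3.3* Let $\tau=q(\ln(an))$ and $\beta=L/\tau$. Since $h\le1$, we have $\tau\ge\ln(an)$, so $\beta\to0$. For $i\ge0$,

$$\Pr(N_\tau=L-i)\le\beta^i\Pr(N_\tau=L)\le\frac{\beta^i}{an}.$$

Therefore

$$\Phi(0)\le\tau+\sum_{i\ge0}\beta^i\Big((i+1)^3+\frac{i^3}{a\delta^3}\Big)=\tau+1+o(1).\tag{B.3}$$

Next we bound $V_{\rm diag}(n,L)=\mathbb EG-1$ from below. The function $\Lambda$ is increasing and 1-Lipschitz, so

$$G\ge\tau+\Lambda(G)-\Lambda(\tau)-(\tau-G)_+.$$

The variable $\Lambda(G)$ is the maximum of $n$ independent standard exponentials, so its mean is $H_n\ge\ln n+\gamma$. By the log-concavity of $F$ and by (2.1),

$$\mathbb E(\tau-G)_+=\int_0^\tau F(y)^n\,dy\le\frac{F(\tau)^{n+1}}{np(\tau)}\le\frac a{h(\tau)}\le\frac a{1-\beta}.$$

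Hence $V_{\rm diag}(n,L)\ge\tau+\gamma-\ln a-a-1-o(1)$. Combining this with (B.2) and (B.3),

$$L_{\rm alg}-V_{\rm diag}(n,L)\le\big(H_K-\gamma+\ln a+a+8/K\big)+o(1).$$

The bracket depends only on $K$ and is $O(1/K)$. Choose $K$ so that it is at most $\varepsilon/2$, and then $x_0$ so that the remaining term is at most $\varepsilon/2$. □
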